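\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[margin=2.54cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}

\title{An almost-linear time algorithm for resource allocation problems with nested constraints and rainflow degradation costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider resource allocation under lower and upper nested constraints when the objective contains the rainflow cost, the standard model for the wear of a battery. This cost is nonseparable, and the time slots that it couples depend on the schedule. Existing methods either discretize the cycle depth, which gives a pseudo-polynomial running time, or rely on general convex programming. We present a deterministic algorithm that, for arbitrary convex slot costs and stress functions, solves the integer problem with $n$ slots exactly in $n^{1+o(1)}\log^{O(1)}(BC)$ time. Here $B$ bounds the amounts of resource and $C$ the marginal costs. The continuous problem is solved to accuracy $\varepsilon$ in $n^{1+o(1)}\log^{O(1)}(BC/\varepsilon)$ time. Both bounds extend to any number of different batteries coupled by a flow network, with $n$ replaced by the size of the network. In addition, we describe the rainflow cost exactly by $O(n\log^2 n)$ linear constraints that do not depend on the stress function. Thus, cycle wear can be included in other dispatch models without discretization or integer variables.
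\end{abstract}

\section{Introduction}

\subsection{Nested resource allocation and battery wear}
\label{sec_problem}

Scheduling a battery is a resource allocation problem. Let $x_i$ be the energy added to the battery in time slot $i\in\cN:=\{1,\ldots,n\}$. The power rating bounds each $x_i$, the capacity bounds each prefix sum, and the target charge fixes the total. If the cost is a sum of convex functions of the single variables, we obtain the resource allocation problem with nested constraints. It is a basic subroutine in decentralized energy management, and its quadratic case can be solved in $O(n\log n)$ time \cite{Vidal,SHG}.

A separable cost, however, cannot express how a battery wears. One deep charging cycle does more damage than several shallow cycles with the same throughput. Moreover, a cycle may span the whole horizon and contain many other cycles. The standard way to identify the cycles is \emph{rainflow counting}, which originates in fatigue analysis \cite{Amzallag}. It produces two multisets $\cH^+(x)$ and $\cH^-(x)$, the depths of the charging and the discharging half cycles, as follows:
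\begin{enumerate}
\item Delete the zero entries of $x$ and replace each maximal group of consecutive entries of equal sign by its sum. We call the resulting entries \emph{legs}.
\item As long as some leg has two neighbors and its absolute value $d$ is at most that of both, add $d$ to both $\cH^+(x)$ and $\cH^-(x)$ (a full cycle) and replace the three legs by their sum.
\item Add the absolute values of the remaining positive legs to $\cH^+(x)$ and those of the remaining negative legs to $\cH^-(x)$.
\end{enumerate}
A \emph{stress function} is a convex non-decreasing function $\phi$ with $\phi(0)=0$. Given two stress functions $\phi^+$ and $\phi^-$, the \emph{rainflow cost} is
\[
W(x):=\sum_{d\in\cH^+(x)}\phi^+(d)+\sum_{d\in\cH^-(x)}\phi^-(d).
\]
If a full cycle of depth $d$ costs $\Phi(d)$, the two usual conventions are $\phi^+=\phi^-=\Phi/2$, and $\phi^+=0$, $\phi^-=\Phi$. A common fit for lithium-ion cells has $\Phi(d)$ proportional to $d^{2.03}$ \cite{Xu}. With convex slot costs $f_i$, the problem that we study is
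\begin{align*}
\text{RAP-RF:}\quad \min_x\ & \sum_{i\in\cN}f_i(x_i)+W(x)\\
\text{s.t. } & L_j\le \sum_{i\le j}x_i\le U_j,\quad j\in\cN\setminus\{n\},\\
& \sum_{i\in\cN}x_i=R,\\
& l_i\le x_i\le u_i,\quad i\in\cN,
\end{align*}
where the variables are either integer or continuous.

\subsection{Background and contribution}

The fast algorithms for nested constraints use separability. This holds for the decomposition method of Vidal, Gribel, and Jaillet \cite{Vidal}, for the sequential method of Schoot Uiterkamp, Hurink, and Gerards \cite{SHG}, and for dynamic programming over the state of charge \cite{Girard}. The authors of \cite{SHG} ask whether monotonicity arguments can also give efficient algorithms for nonseparable objectives. They have in mind couplings within a time slot, as in the three-phase problem of \cite{SGH}. We take up their question for the rainflow cost, which couples slots arbitrarily far apart. For this cost, the state of charge no longer summarizes the past: one also needs all cycles that are still open, and there can be $\Theta(n)$ of them.

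Two approaches to this cost dominate the literature. First, Shi et al.\ \cite{Shi,ShiTAC} prove that it is convex and minimize it by subgradient steps (see also \cite{Bansal}). General cutting plane methods \cite{Jiang} then give a logarithmic dependence on the accuracy, but a cubic dependence on $n$. Second, Xu et al.\ \cite{Xu} divide the battery into segments with increasing linear costs. Their model has variables for every segment and slot. For a quadratic stress function, the error per cycle decreases with the square of the number of segments, and exactness for integer variables takes one segment per unit of capacity. Thus, even with an almost-linear time flow algorithm, this approach is pseudo-polynomial. Recent work on dispatch with exact rainflow counting trains control policies instead \cite{Ravajiri}. We know of no earlier algorithm whose running time is both subquadratic in $n$ and polynomial in the number of digits.

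We obtain the following results.
\begin{enumerate}
\item The integer version of RAP-RF can be solved exactly in deterministic $n^{1+o(1)}\log^{O(1)}(BC)$ time, where $B$ bounds the constraint data and $C$ the marginal costs (Theorem~\ref{thm_main}). The continuous version can be solved to additive error $\varepsilon$ in $n^{1+o(1)}\log^{O(1)}(BC/\varepsilon)$ time (Corollary~\ref{cor_cont}). The dependence on $n$ is optimal up to the factor $n^{o(1)}$.
\item The same algorithm jointly schedules any number of batteries that are coupled by a flow network, each with its own capacity, rates, and stress functions. The running time is almost linear in the size of the network.
\item The rainflow cost has an exact formulation with $O(n\log^2n)$ linear constraints, which serves all stress functions at once (Theorem~\ref{thm_form}). For quadratic costs, this yields a strongly polynomial algorithm (Corollary~\ref{cor_strong}).
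\end{enumerate}

Our algorithm works with the segment model of \cite{Xu} at full resolution, but never writes it down. The main observation is that there is an optimal use of the segments in which any window of $w$ slots shows only $O(w)$ different behaviors. Among segments that behave alike, the cost of a local change is monotone in the index of the segment. This allows us to compress the residual network of a schedule to almost-linear size, such that one minimum-cost flow computation closes an $\Omega(1/\log n)$ fraction of the optimality gap.

Several ingredients are known. The link between rainflow counting, hysteresis operators, and truncated variation that underlies Lemmas~\ref{lem_var}--\ref{lem_greedy} is classical \cite{Brokate,Lochowski}, and the cheapest-first use of segments appears in \cite{Xu}. We include proofs because we need specific boundary conditions. Taking damped steps in an approximate residual problem is the idea of iterative refinement \cite{Adil}. Section~\ref{sec_form} uses the relaxed comparators of Goemans \cite{Goemans} and a folklore recursion for disjoint segments of maximum sum.

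The article is organized as follows. Section~\ref{sec_net} gives a formula for the rainflow cost and introduces the network problem. Section~\ref{sec_layer} presents an initial, pseudo-polynomial algorithm, from which Section~\ref{sec_fast} derives the almost-linear one. Section~\ref{sec_form} contains the linear formulation, and Section~\ref{sec_concl} concludes.

\section{The rainflow cost and a network version of RAP-RF}
\label{sec_net}

In this section, we first replace the counting procedure by a formula. We write $z_+:=\max(z,0)$. For $\xi\in\{0,1\}^n$, let $\rho(\xi)$ be the number of \emph{runs} of $\xi$, i.e., of maximal groups of consecutive ones. For $\delta\ge0$, define
\[
V_\delta(x):=\max_{\xi\in\{0,1\}^n}\left(\xi^\top x-\delta\rho(\xi)\right).
\]

\begin{lemma}
\label{lem_var}
For all $x\in\mathbb{R}^n$ and $\delta\ge0$, we have $V_\delta(\pm x)=\sum_{d\in\cH^\pm(x)}(d-\delta)_+$.
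\end{lemma}
\begin{proof}
See Appendix~\ref{app_var}.
\end{proof}

As a function of $\delta$, the right-hand side determines the multiset. Hence the order of the reductions in Step~2 of the counting procedure does not matter.

We now state the general problem. We are given a directed graph with $m\ge2$ arcs. Each arc $e$ has bounds $l_e\le u_e$, which may be negative, and a convex cost $f_e$. Some nodes are \emph{storage nodes}. All arcs at a storage node $v$ point to $v$ and are numbered $0,\ldots,n_v+1$. We denote their flows by $x^v_0,\ldots,x^v_{n_v+1}$ and call $s^v_t:=x^v_0+\dots+x^v_t$ the \emph{charge} at time $t\in\{0,\ldots,n_v\}$. Thus, $x_0^v$ is the initial charge and $-x^v_{n_v+1}$ the final charge. The node has a capacity $D_v\ge1$ and stress functions $\phi_v^\pm$ on $[0,D_v]$ that define a rainflow cost $W_v$. The problem is
\begin{align*}
\text{NET-RF:}\quad \min_x\ & F(x):=\sum_e f_e(x_e)+\sum_{v}W_v(x^v_1,\ldots,x^v_{n_v})\\
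\text{s.t. } & x \text{ is a circulation with } l\le x\le u,\\
& 0\le s^v_t\le D_v\quad\text{for all storage nodes $v$ and times $t$}.
\end{align*}
We assume that all $l_e$, $u_e$, and $D_v$ are integers of absolute value at most $B$, and that all $f_e$ and $\phi_v^\pm$ are $C$-Lipschitz and can be evaluated in constant time, where $B,C\ge2$. In the \emph{integer version}, $x$ must be integer and these functions take integer values at integers.

RAP-RF is a special case with $m=2n+3$. Suppose that its constraint data are integers of absolute value at most $B'$, and put $L_0=U_0=0$ and $L_n=U_n=R$. Take one storage node $v$ of capacity $2B'$ and ordinary nodes $0,\ldots,n+1$, each with an arc to $v$. For $i\in\cN$, the arc $(i,v)$ has bounds $l_i,u_i$ and cost $f_i$. The other two arcs into $v$ have bounds $\pm2B'$ and no cost. For $j=0,\ldots,n$, add an arc $(j+1,j)$ with bounds $B'+L_j$ and $B'+U_j$. By flow conservation, this arc carries $B'+\sum_{i\le j}x_i$. Convex costs on the state of charge can be placed on these arcs as well.

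A second special case is flattening the load profile $p$ of a neighborhood with several batteries. Take a grid node, a node for each slot, and a storage node for each battery. The arc from the grid node to slot $i$ has cost $z\mapsto(p_i+z)^2$. Each slot has a rate-limited arc to each battery, and arcs from the grid node fix the initial and final charges.

Our algorithm uses the following result as a subroutine.

\medskip
\noindent\textbf{Minimum-cost flow theorem} \cite{Brand}\textbf{.} \emph{In a network with $m'$ arcs, integer capacities and demands of absolute value at most $U'\ge2$, and integer linear costs of absolute value at most $C'\ge2$, an integer minimum-cost flow can be computed deterministically in $(m')^{1+o(1)}\log U'\log C'$ time.}

\section{An initial layered algorithm for NET-RF}
\label{sec_layer}

In this section, we express the integer version of NET-RF as an ordinary, but large, flow problem. From here up to and including Theorem~\ref{thm_main}, we replace all $f_e$ and $\phi^\pm_v$ by their linear interpolations between consecutive integers.

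Fix a storage node and omit the index $v$. For a trajectory $s\in[0,D]^{n+1}$ with increments $x=(x_1,\ldots,x_n)$, we also write $W(s)$ for $W(x)$. We divide the battery into \emph{layers} $k=1,\ldots,D$ of unit capacity. Changing the content of layer $k$ by $z$ costs
\[
\psi_k(z):=c_k^+z_++c_k^-(-z)_+,\qquad\text{where } c_k^\pm:=\phi^\pm(k)-\phi^\pm(k-1).
\]
The numbers $c_k^\pm$ are nonnegative and non-decreasing in $k$. A \emph{layering} of $s$ is a collection of values $h^k_t\in[0,1]$ with $\sum_kh^k_t=s_t$ for $t=0,\ldots,n$. Its cost is
\[
\Gamma(h):=\sum_{k=1}^D\sum_{i\in\cN}\psi_k(h_i^k-h_{i-1}^k).
\]
For $\delta=0,\ldots,D-1$, put $\gamma^\pm_\delta:=c^\pm_{\delta+1}-c^\pm_\delta\ge0$, where $c_0^\pm:=0$, and
\[
T^\pm_\delta(h):=\sum_{k>\delta}\sum_{i\in\cN}\left(\pm(h^k_i-h^k_{i-1})\right)_+ .
\]
We have $c_k^\pm=\sum_{\delta<k}\gamma_\delta^\pm$ and $\phi^\pm(d)=\sum_\delta\gamma^\pm_\delta(d-\delta)_+$ for $d\in[0,D]$. Together with Lemma~\ref{lem_var}, this gives
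\begin{equation}
\label{eq_sums}
\Gamma(h)=\sum_\delta\left(\gamma_\delta^+T^+_\delta(h)+\gamma^-_\delta T^-_\delta(h)\right),\qquad
W(s)=\sum_\delta\left(\gamma^+_\delta V_\delta(x)+\gamma_\delta^-V_\delta(-x)\right).
\end{equation}

\begin{lemma}
\label{lem_lower}
Every layering $h$ of a trajectory $s\in[0,D]^{n+1}$ satisfies $\Gamma(h)\ge W(s)$.
\end{lemma}
\begin{proof}
A run $\{a+1,\ldots,b\}$ of $\xi$ contributes $s_b-s_a\le\delta+\sum_{k>\delta}(h^k_b-h^k_a)$ to $\xi^\top x$. Summing over the runs gives $V_\delta(x)\le T^+_\delta(h)$. In the same way, $V_\delta(-x)\le T^-_\delta(h)$. Now apply~\eqref{eq_sums}.
\end{proof}

For integer $s$, we attain this bound with layers that are always full or empty. To raise the charge by $z$, we fill the $z$ empty layers of smallest index. To lower it by $z$, we empty the $z$ full layers of smallest index. We start with the first $s_n$ layers full and follow the charges $s_n,s_{n-1},\ldots,s_0$. The state at the end of this \emph{backward pass} is $h_0$. Following $s_1,\ldots,s_n$ from there gives $h_1,\ldots,h_n$. We call $h$ the \emph{greedy layering} of $s$.

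\begin{lemma}
\label{lem_greedy}
The greedy layering $h$ of an integer trajectory $s$ satisfies $\Gamma(h)=W(s)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app_greedy}.
\end{proof}

The \emph{layered network} arises by replacing each storage node with \emph{terminals} $0,\ldots,n+1$, one for each incoming arc, and nodes $(k,i)$ for all layers $k$ and terminals $i$. A \emph{storage arc} from $(k,t)$ to $(k,t+1)$ carries $h^k_t\in[0,1]$ at no cost. An \emph{access arc} from terminal $i$ to $(k,i)$ carries $h_i^k-h_{i-1}^k$, where $h^k_{-1}:=h^k_{n+1}:=0$. Its cost is $\psi_k$ if $i\in\cN$ and zero otherwise. By Lemmas~\ref{lem_lower} and~\ref{lem_greedy}, an optimal integer circulation in this network solves NET-RF. This is our initial algorithm. Its network can have $\Theta(mB)$ arcs, which is exponential in the number of digits of $B$.

Two properties of the greedy layering allow us to avoid this network.
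\begin{enumerate}
\item[(G1)] Let $r_i$ be the largest layer that changes in slot $i$, with $r_i:=0$ if $x_i=0$. Then $h^k_i=h^k_{i-1}$ for $k>r_i$. For $k\le r_i$, we have $h^k_i=1$ if $x_i>0$ and $h^k_i=0$ if $x_i<0$.
\item[(G2)] We can store a state as a stack of its maximal ranges of equal layers, with layer~1 on top. By (G1), a step pops some ranges, shortens at most one, and pushes at most one. Hence both passes take $O(n)$ time, every state consists of $O(n)$ ranges, and the sets of layers that change in the slots $1,\ldots,n$ consist of $O(n)$ ranges in total. If each range records the number of full layers below it on the stack, then binary search can count the full or empty layers in a given range of the current state, and select the $j$th of them, in $O(\log(n+2))$ time.
\end{enumerate}

\section{An almost-linear time algorithm for NET-RF}
\label{sec_fast}

In this section, we show how to improve an integer solution by means of a small network. Section~\ref{sec_blocks} groups the local changes of a greedy layering into few blocks. Section~\ref{sec_aux} turns these blocks into a network and shows that it yields a good fractional step. Section~\ref{sec_round} restores integrality, and Section~\ref{sec_alg} assembles the algorithm. Throughout, we use
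\[
\Lambda:=\lfloor\log_2m\rfloor+1,\qquad M:=16\Lambda,
\]
and intervals of times consist of integers.

\subsection{Moves and blocks}
\label{sec_blocks}

Fix a storage node and the greedy layering $h$ of an integer trajectory. A \emph{move} is a triple $(k,a,b)$ with $0\le a\le b\le n$ such that $h^k$ is constant on $[a,b]$. Carrying out the move flips $h^k$ on $[a,b]$. It is a \emph{filling} move if the layer is empty there, and an \emph{emptying} move otherwise. A filling move raises $x_a$ and lowers $x_{b+1}$ by one, and an emptying move does the opposite.

The \emph{price} of a move is the resulting change in $\Gamma$. It is the sum of a contribution at slot $a$ and a contribution at slot $b+1$. For a filling move, these are
\begin{equation}
\label{eq_price}
\begin{cases}
0&\text{if } a=0,\\ c_k^+&\text{if } a>0,\ h^k_{a-1}=0,\\ -c_k^-&\text{if } a>0,\ h^k_{a-1}=1,
\end{cases}
\qquad\text{and}\qquad
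\begin{cases}
0&\text{if } b=n,\\ c_k^-&\text{if } b<n,\ h^k_{b+1}=0,\\ -c_k^+&\text{if } b<n,\ h^k_{b+1}=1.
\end{cases}
\end{equation}
For an emptying move, exchange full with empty and $c_k^+$ with $c_k^-$. In every combination of cases, the price is one of $0$, $\pm c_k^+$, $\pm c_k^-$, and $\pm(c_k^++c_k^-)$. Each of these expressions is monotone in $k$.

\begin{lemma}
\label{lem_blocks}
The moves can be partitioned into $O((n+1)\Lambda)$ \emph{blocks} $K\times A\times A'$, where $K$ is a set of layers and $A,A'$ are intervals of times, such that:
\begin{enumerate}
\item The moves of a block are all filling or all emptying, and their intervals $[a,b]$ have a time in common. Their prices depend only on the layer.
\item For each layer $k$ and time $t$, at most $4\Lambda$ blocks contain a move $(k,a,b)$ with $t\in[a,b]$.
\item In $O(\Lambda\log B)$ amortized time per block, we can compute its direction, $A$, $A'$, $|K|$, and the $2^j$th smallest of the $|K|$ prices for every $j\ge0$ with $2^j\le|K|$.
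\end{enumerate}
\end{lemma}
\begin{proof}
We define \emph{windows} recursively, starting with $[0,n]$. A window $I=[p,q]$ has the center $\tau:=\lfloor(p+q)/2\rfloor$, and its children are those of $[p,\tau-1]$ and $[\tau+1,q]$ that are nonempty. Since $n+1\le m$, each time lies in at most $\Lambda$ windows. For each move $(k,a,b)$, there is exactly one window with $p\le a\le\tau\le b\le q$, and we say that the move belongs to it.

Fix a window, and let $p':=\max(p-1,0)$ and $q':=\min(q+1,n)$. The values $r_i$ with $p'<i\le q'$ cut the layers into at most $|I|+2$ ranges. We split each range according to the value of $h^k_{p'}$ and call the nonempty parts \emph{classes}. By (G1), the layers of a class agree at all times in $[p',q']$.

For a class $K$, let $[\alpha,\beta]$ be the maximal subinterval of $I$ that contains $\tau$ and on which its layers are constant. The moves that belong to $I$ and have their layer in $K$ are exactly those in $K\times[\alpha,\tau]\times[\tau,\beta]$. We split the second factor into $\{\alpha\}$ and $[\alpha+1,\tau]$, and the third into $[\tau,\beta-1]$ and $\{\beta\}$. This gives at most four nonempty blocks. Within each of them, the same cases of~\eqref{eq_price} apply to all moves, which proves Property~1. A window yields at most $8(|I|+2)$ blocks, and a given layer occurs in at most four of them. This proves Property~2 and the bound on the number of blocks.

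For Property~3, we obtain the ranges by sorting the values $r_i$ of each window. By (G1), the direction, $\alpha$, and $\beta$ of a class follow from $h^k_{p'}$ and a constant number of queries of the following form: find the first or last charging, or discharging, slot in a given interval with $r_i\ge k$. Two range-maximum trees answer such a query in $O(\Lambda)$ time. Since the price on a block is monotone in the layer, its $2^j$th smallest value is attained at the $2^j$th smallest or the $2^j$th largest layer of $K$. We repeat the forward pass, and on reaching time $p'$ we obtain $|K|$ and these layers by (G2).
\end{proof}

\subsection{The auxiliary network}
\label{sec_aux}

A block can still contain up to $B$ different prices. We reduce this number by rounding ranks down to powers of two. Let $\pi_1\le\dots\le\pi_\nu$ be prices of arbitrary sign. Their \emph{bundle} consists of parallel arcs, one for each $j\ge0$ with $2^j\le\nu$. Arc $j$ has unit cost $\pi_{2^j}$, and its capacity is the number of indices $g\le\nu$ with $2^j\le g<2^{j+1}$.

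For $w\in[0,\nu]$, let $\tilde P(w)$ be the minimum cost of sending $w$ units through the bundle. Let $P$ be the convex function with $P(0)=0$ and slope $\pi_g$ on $(g-1,g)$.

\begin{lemma}
\label{lem_bundle}
For all $w\in[0,\nu]$, we have $2P(w/2)\le\tilde P(w)\le P(w)$.
\end{lemma}
\begin{proof}
All three functions vanish at zero. On $(g-1,g)$ with $2^j\le g<2^{j+1}$, their slopes are $\pi_{\lceil g/2\rceil}$, $\pi_{2^j}$, and $\pi_g$. The claim follows since $\lceil g/2\rceil\le2^j\le g$.
\end{proof}

Given a feasible integer solution $x$, we construct the \emph{auxiliary network} $H(x)$. All its flows are nonnegative and all its costs are linear.
\begin{itemize}
\item Each storage node is split into its terminals $0,\ldots,n+1$.
\item Each arc $e$ is replaced by a forward and a backward bundle. The forward bundle has the prices $f_e(x_e+g)-f_e(x_e+g-1)$ for $g=1,\ldots,u_e-x_e$. The backward bundle has the prices $f_e(x_e-g)-f_e(x_e-g+1)$ for $g=1,\ldots,x_e-l_e$.
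\item For each storage node, we add two balanced binary trees that have its terminals, in order, as leaves. One is directed away from the leaves and the other toward them.
\item For each block $K\times A\times A'$ of the greedy layering, we add an entry node, an exit node, and between them the bundle of the $|K|$ prices of the block. A filling block has the \emph{sources} $A$ and the \emph{sinks} $\{b+1\mid b\in A'\}$, and for an emptying block these sets are exchanged. We cover the sources exactly by $O(\Lambda)$ subtrees of the first tree and add arcs from their roots to the entry node. Likewise, we add $O(\Lambda)$ arcs from the exit node to the second tree, so that it reaches exactly the sinks.
\end{itemize}
Arcs outside the bundles have no cost, and their capacity is the sum of all bundle capacities. By Lemma~\ref{lem_blocks}, the network has $O(m\log m\log(mB))$ arcs and can be built in $O(m\log^2m\log(mB))$ time. A circulation in $H(x)$ \emph{induces} the vector $y$ in which $y_e$ is the flow in the forward bundle of $e$ minus the flow in its backward bundle.

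The next two lemmas are the core of the analysis. The first shows that $H(x)$ contains every possible improvement. The second shows that a fraction $1/M$ of any improvement in $H(x)$ can be realized.

\begin{lemma}
\label{lem_embed}
For every feasible integer solution $x'$, the network $H(x)$ has a circulation of cost at most $F(x')-F(x)$.
\end{lemma}
\begin{proof}
For each arc $e$, we send $|x'_e-x_e|$ units through the appropriate bundle. By Lemma~\ref{lem_bundle}, this can be done at a cost of at most $f_e(x'_e)-f_e(x_e)$. Flow is then conserved everywhere except at the terminals.

Fix a storage node, and let $h$ and $h'$ be the greedy layerings of its trajectories $s$ and $s'$. For each layer $k$, we partition $\{t\mid h'^k_t\ne h^k_t\}$ into maximal intervals on which $h^k$ is constant. These intervals are moves that together turn $h$ into $h'$.

We claim that their total price is at most $\Gamma(h')-\Gamma(h)$. Consider a layer $k$ and a slot $i\in\cN$.
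\begin{itemize}
\item If neither of the times $i-1$ and $i$ is flipped, or both are flipped by the same move, then the slot contributes zero to both sides.
\item If exactly one of them is flipped, then both contributions are equal by the definition of the price.
\item If they are flipped by different moves, then $h^k$ changes in slot $i$, say from $0$ to $1$. The two moves contribute $-2c_k^+$, whereas $\Gamma$ changes by $c_k^--c_k^+\ge-2c_k^+$.
\end{itemize}
This proves the claim. By Lemma~\ref{lem_greedy}, the total price is thus at most $W(s')-W(s)$.

For each of these moves, we send one unit through the bundle of its block: from terminal $a$ to terminal $b+1$ if it is filling, and from $b+1$ to $a$ otherwise. This restores flow conservation at the terminals. The moves of one layer are disjoint, so by Property~1 of Lemma~\ref{lem_blocks} a block receives at most one move per layer. If it receives $w$ moves, then $w\le|K|$ and their total price is at least $P(w)\ge\tilde P(w)$. Summing over all blocks and storage nodes proves the lemma.
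\end{proof}

\begin{lemma}
\label{lem_step}
If a circulation in $H(x)$ has cost $\Delta$ and induces $y$, then $x+y/M$ satisfies the constraints of NET-RF and $F(x+y/M)\le F(x)+\Delta/M$.
\end{lemma}
\begin{proof}
The vector $y$ is a circulation in the original graph with $l\le x+y\le u$. Suppose that the two bundles of an arc $e$ carry $w^+$ and $w^-$. By Lemma~\ref{lem_bundle}, convexity, and $M\ge4$, their cost is at least
\begin{align*}
2f_e(x_e+w^+/2)+2f_e(x_e-w^-/2)-4f_e(x_e)
&\ge4\left(f_e(x_e+y_e/4)-f_e(x_e)\right)\\
&\ge M\left(f_e(x_e+y_e/M)-f_e(x_e)\right).
\end{align*}

Now fix a storage node with trajectory $s$ and greedy layering $h$. Let $\Delta_v$ be the cost of the flow in the bundles of its blocks, and let $\bar s$ be its trajectory under $x+y/M$. We construct a layering $\bar h$ of $\bar s$ with $\Gamma(\bar h)\le\Gamma(h)+\Delta_v/M$. This implies $\bar s\in[0,D]^{n+1}$, and Lemmas~\ref{lem_lower} and~\ref{lem_greedy} then give $W(\bar s)\le W(s)+\Delta_v/M$, which completes the proof.

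The flow in the trees and blocks of this node decomposes into paths, each leading from a source of some block through its bundle to one of its sinks. Consider a block $K\times A\times A'$ that carries $w>0$ units. Its paths define weights $\omega_{ab}\ge0$ on $A\times A'$ with sum $w$. Let $\pi(k)$ be the price of layer $k$ in this block. By taking the cheapest layers first, we find values $\lambda_k\in[0,1]$ with
\[
\sum_{k\in K}\lambda_k=\frac w2,\qquad\sum_{k\in K}\lambda_k\pi(k)=P(w/2).
\]
We give the move $(k,a,b)$ the weight
\[
\mu_{kab}:=\frac{2\lambda_k}{M}\cdot\frac{\omega_{ab}}{w}.
\]
Then $\sum_k\mu_{kab}=\omega_{ab}/M$ and $\sum_{a,b}\mu_{kab}\le2/M$. Moreover, the weighted sum of the prices in the block is $2P(w/2)/M\le\tilde P(w)/M$. Over all blocks, this weighted sum is therefore at most $\Delta_v/M$.

We obtain $\bar h$ from $h$ by adding $\mu_{kab}$ to $h^k$ on $[a,b]$ for every filling move and subtracting it for every emptying move. Since $\sum_k\mu_{kab}=\omega_{ab}/M$, we have $\sum_k\bar h^k=\bar s$. All moves that affect $h^k_t$ push it toward $1-h^k_t$. By Property~2 of Lemma~\ref{lem_blocks}, their total weight is at most $4\Lambda\cdot2/M=1/2$. Hence $\bar h$ is a layering and $|\bar h^k_t-h^k_t|\le1/2$.

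Finally, consider the cost of layer $k$ in slot $i\in\cN$. If $h^k_i=h^k_{i-1}$, then the new cost is at most the weighted sum of the contributions of the moves at this slot, because $\psi_k$ is subadditive and positively homogeneous. If $h^k_i-h^k_{i-1}=\pm1$, then $\bar h^k_i-\bar h^k_{i-1}$ has the same sign or is zero. Since $\psi_k$ is linear on that half-line, the change in cost equals the weighted sum of the contributions. Summing over $k$ and $i$ gives $\Gamma(\bar h)\le\Gamma(h)+\Delta_v/M$.
\end{proof}

\subsection{Recovering an integer solution}
\label{sec_round}

The step of Lemma~\ref{lem_step} is fractional. We round it within the layered network, of which we only have to construct a small part.

\begin{lemma}
\label{lem_round}
Let $\bar x$ satisfy the constraints of NET-RF, and let $Q$ be a positive integer such that $Q\bar x$ is integer. Then a feasible integer solution $x'$ with $F(x')\le F(\bar x)$ can be found by $O(m\log m)$ arithmetic operations and one minimum-cost flow computation on $O(m)$ arcs with unit capacities and integer costs of absolute value at most $C$.
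\end{lemma}
\begin{proof}
Fix a storage node with trajectory $\bar s$. We replace each layer by $Q$ sublayers with the same unit costs and take the greedy layering of $Q\bar s$ in these $QD$ sublayers. The corresponding stress functions are $d\mapsto Q\phi^\pm(d/Q)$, so by Lemma~\ref{lem_greedy} this layering costs $QW(\bar s)$. Let $\bar h^k$ be the average of the sublayers of layer $k$. Then $\bar h$ is a layering of $\bar s$, and $\Gamma(\bar h)\le W(\bar s)$ by convexity of $\psi_k$. In this way, $\bar x$ extends to a circulation in the layered network of cost at most $F(\bar x)$.

Let $E'$ be the set of arcs on which this circulation is not integer. We fix the flows outside $E'$ and let each flow in $E'$ vary between its floor and its ceiling. All costs are linear on these ranges. After subtracting the floors, we have a minimum-cost flow problem with unit capacities and integer demands, for which the fractional parts form a feasible flow. An optimal integer flow yields a feasible integer solution $x'$ together with layerings of its trajectories. Their total cost is at most $F(\bar x)$, so $F(x')\le F(\bar x)$ by Lemma~\ref{lem_lower}.

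It remains to bound the size of this problem. By (G2), the sets of sublayers that change at the terminals $0,\ldots,n+1$ consist of $O(n)$ ranges in total, and all changes at one terminal have the same sign. The access arc of $(k,i)$ lies in $E'$ only if a range for terminal $i$ starts or ends strictly inside layer $k$. Hence $E'$ contains $O(n)$ access arcs, and we can list them with their flows. At a node $(k,i)$ whose access arc is not in $E'$, either no storage arc is in $E'$, or two are and they carry the same flow. Suppressing these nodes leaves $O(n)$ storage arcs. We find them and their flows by sorting the listed access arcs by $(k,i)$ and summing their flows modulo one. The demands are determined by the fractional parts alone.
\end{proof}

\subsection{The algorithm and its time complexity}
\label{sec_alg}

Algorithm~\ref{alg_main} combines the results of this section. It accesses the functions $f_e$ and $\phi_v^\pm$ only through differences of their values at consecutive integers.

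\begin{algorithm}[ht]
\caption{An almost-linear time algorithm for the integer version of NET-RF.}
\label{alg_main}
\begin{algorithmic}[1]
\STATE{Find a feasible integer solution $x$, or report that there is none}
\LOOP
\STATE{Compute the greedy layering and the blocks of each storage node, and construct $H(x)$}
\STATE{Compute an integer minimum-cost circulation in $H(x)$, with cost $\Delta$ and induced vector $y$}
\IF{$\Delta=0$}
\RETURN{$x$}
\ENDIF
\STATE{Replace $x$ by the rounding of $x+y/M$ given by Lemma~\ref{lem_round}}
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm_main}
Algorithm~\ref{alg_main} solves the integer version of NET-RF exactly. It solves $O(\log m\log(mBC))$ minimum-cost flow problems with linear costs, each on $O(m\log m\log(mB))$ arcs, and runs in deterministic $m^{1+o(1)}\log^{O(1)}(BC)$ time. In particular, the integer version of RAP-RF can be solved in $n^{1+o(1)}\log^{O(1)}(BC)$ time.
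\end{theorem}
\begin{proof}
Line~1 is one flow computation, in which each storage node is replaced by a path through its terminals whose arcs have the bounds $0$ and $D_v$.

Let $F^*$ be the optimal value. Since the zero circulation is feasible, we have $\Delta\le0$, and Lemma~\ref{lem_embed} gives $\Delta\le F^*-F(x)$. Thus, $\Delta=0$ implies that $x$ is optimal. If $\Delta<0$, then by Lemmas~\ref{lem_step} and~\ref{lem_round} the next solution $x'$ satisfies $F(x')\le F(x)+\Delta/M$. In this case $x$ was not optimal, and
\[
F(x')-F^*\le\left(1-\frac1M\right)\left(F(x)-F^*\right).
\]
A storage node has at most $n_v$ half cycles, so the initial gap is at most $3mBC$. Since the gap is an integer, it is zero after $O(M\log(mBC))$ iterations. Each iteration builds $H(x)$ and solves two flow problems, whose costs are at most $2C$ in absolute value and whose capacities are polynomial in $mB$. The running time now follows from the minimum-cost flow theorem.
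\end{proof}

\begin{corollary}
\label{cor_cont}
For $\varepsilon\in(0,1)$, a feasible solution to the continuous version of NET-RF whose value is within $\varepsilon$ of the optimum can be computed in deterministic $m^{1+o(1)}\log^{O(1)}(BC/\varepsilon)$ time.
\end{corollary}
\begin{proof}
Let $Q:=\lceil4m(2B+C)/\varepsilon\rceil$ and multiply all bounds and capacities by $Q$. Let $f$ be one of the functions $f_e$ or $\phi^\pm_v$, and let $z_0$ be the left end of its domain. We replace $f$ by the piecewise linear function $\hat f$ with $\hat f(Qz_0)=0$ and slope
\[
\left\lfloor Q^2\left(f(g/Q)-f((g-1)/Q)\right)\right\rfloor
\]
on $(g-1,g)$ for integer $g$. These slopes are non-decreasing integers of absolute value at most $QC+1$, and they are nonnegative for stress functions. Hence Theorem~\ref{thm_main} applies to the new objective $\hat F$. Its integer optimum is optimal among all rational feasible points by Lemma~\ref{lem_round}. It is then optimal among all real feasible points, since $\hat F$ is continuous by~\eqref{eq_sums}.

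For every real $z$ in the domain of $f$, we have $|Q^{-2}\hat f(Qz)+f(z_0)-f(z)|\le(2B+C)/Q$. The objective has at most $2m$ such terms, and scaling $x$ by $Q$ scales all cycle depths by $Q$. Thus, up to an additive constant, $Q^{-2}\hat F(Qx)$ differs from $F(x)$ by at most $\varepsilon/2$ on the feasible set.
\end{proof}

\section{An exact linear formulation of the rainflow cost}
\label{sec_form}

Many dispatch models contain constraints that are not flow constraints, such as ramping limits or commitment decisions. In this section, we give a formulation of $W$ that can be added to any such model. Here $x\in\mathbb{R}^n$ is arbitrary and the stress functions are defined on $[0,\infty)$.

\begin{theorem}
\label{thm_form}
For each $n\ge2$, there is a system of $O(n\log^2n)$ linear constraints in the variables $x\in\mathbb{R}^n$, $d^+,d^-\in\mathbb{R}^N_{\ge0}$ with $N\le2n$, and $O(n\log^2n)$ auxiliary variables, such that for every $x$ and all stress functions $\phi^\pm$,
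\[
W(x)=\min\ \sum_{k=1}^N\left(\phi^+(d_k^+)+\phi^-(d_k^-)\right).
\]
The minimum is taken over the solutions of the system with the given $x$. Each constraint has at most four nonzero coefficients, all equal to $\pm1$, and the system can be constructed in $O(n\log^2n)$ time.
\end{theorem}

The construction uses merging networks. For a power of two $\ell$, Batcher's network \cite{Batcher} merges two non-increasing lists of length $\ell$ by $O(\ell\log(2\ell))$ comparators. Following \cite{Goemans}, we \emph{relax} a comparator with inputs $a,b$, maximum output $a'$, and minimum output $b'$ to the constraints $a'+b'=a+b$, $a'\ge a$, and $a'\ge b$.

\begin{lemma}
\label{lem_merge}
If the relaxed network has inputs $p,q\in\mathbb{R}^\ell$ and outputs $o\in\mathbb{R}^{2\ell}$, then for all $0\le i,j\le\ell$,
\[
o_1+\dots+o_{i+j}\ge(p_1+\dots+p_i)+(q_1+\dots+q_j).
\]
\end{lemma}
\begin{proof}
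Mark the first $i$ inputs of $p$ and the first $j$ inputs of $q$. Pass the marks through the exact network as ones among zeros. They end on the first $i+j$ outputs. At each relaxed comparator, the sum of the values on marked wires does not decrease.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_form}]
We construct the system for $d^+$. A second copy, applied to $-x$, defines $d^-$. Pad $x$ with zeros to length $N$, the smallest power of two larger than $n$, and consider the dyadic intervals $I\subseteq\{1,\ldots,N\}$.

For $\alpha,\beta\in\{0,1\}$, an \emph{$(\alpha,\beta)$-pattern} on $I$ is a vector $\xi\in\{0,1\}^I$ with last entry $\beta$, which we regard as being preceded by $\alpha$. Its \emph{value} is $\sum_{i\in I}\xi_ix_i$. Its \emph{excess} is the number of changes from $0$ to $1$ in the sequence $(\alpha,\xi)$, minus one if $(\alpha,\beta)=(0,1)$. The excess lies in $\{0,\ldots,|I|\}$, and it is zero for the constant pattern. Let $I'$ and $I''$ be the halves of $I$. The $(\alpha,\beta)$-patterns on $I$ are the concatenations of an $(\alpha,\eta)$-pattern on $I'$ and an $(\eta,\beta)$-pattern on $I''$ with $\eta\in\{0,1\}$. The excess of the concatenation is the sum of the two excesses plus $\iota$, where $\iota:=1$ if $\alpha=\beta\ne\eta$ and $\iota:=0$ otherwise.

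We introduce variables $G_I^{\alpha\beta}(k)$ for $k=0,\ldots,|I|$ and impose the following constraints.
\begin{itemize}
\item For $I=\{i\}$, we require $G_I^{\alpha\beta}(0)=G_I^{\alpha\beta}(1)=\beta x_i$.
\item For $|I|\ge2$ and each triple $(\alpha,\eta,\beta)$, we feed the consecutive differences of $G_{I'}^{\alpha\eta}$ and of $G_{I''}^{\eta\beta}$ into a relaxed merging network with outputs $o$. We require
\begin{equation}
\label{eq_rec}
G_I^{\alpha\beta}(k+\iota)\ge G_{I'}^{\alpha\eta}(0)+G_{I''}^{\eta\beta}(0)+o_1+\dots+o_k,\qquad0\le k\le|I|-\iota.
\end{equation}
\item For $G:=G^{00}_{\{1,\ldots,N\}}$, we require $G(0)=0$ and $d^+_k=G(k)-G(k-1)\ge0$.
\end{itemize}
With separate variables for the differences and for the partial sums in~\eqref{eq_rec}, the system has the stated form and size.

First, consider any solution. By induction on $|I|$ and Lemma~\ref{lem_merge}, the variable $G_I^{\alpha\beta}(k)$ is at least the value of every $(\alpha,\beta)$-pattern on $I$ with excess $k$. For $\alpha=\beta=0$, the excess is the number of runs, and the padding does not affect $V_\delta$. With Lemma~\ref{lem_var}, we obtain for all $\delta\ge0$ that
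\begin{equation}
\label{eq_major}
\sum_k(d^+_k-\delta)_+\ge\max_{0\le k\le N}\left(G(k)-\delta k\right)\ge V_\delta(x)=\sum_{d\in\cH^+(x)}(d-\delta)_+.
\end{equation}
On any finite set, $\phi^+$ agrees with a nonnegative combination of functions $d\mapsto(d-\delta)_+$ with $\delta\ge0$. Hence $\sum_k\phi^+(d_k^+)\ge\sum_{d\in\cH^+(x)}\phi^+(d)$.

Second, we construct a solution that attains equality. Let $\Pi_I^{\alpha\beta}\subseteq\mathbb{R}^2$ be the convex hull of the points (excess, value) of all $(\alpha,\beta)$-patterns on $I$, plus the cone $\mathbb{R}_{\ge0}\times\mathbb{R}_{\le0}$. Put $G_I^{\alpha\beta}(k):=\max\{z\mid(k,z)\in\Pi_I^{\alpha\beta}\}$. These sequences are finite, concave, and non-decreasing, and they satisfy the constraints at the leaves and $G(0)=0$. Let all comparators act exactly. By concavity their input lists are sorted, so the right-hand side of~\eqref{eq_rec} equals $G_{I'}^{\alpha\eta}(i)+G_{I''}^{\eta\beta}(k-i)$ for some $i$. Constraint~\eqref{eq_rec} now holds because concatenation gives
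\[
\Pi_{I'}^{\alpha\eta}+\Pi_{I''}^{\eta\beta}+(\iota,0)\subseteq\Pi_I^{\alpha\beta}.
\]
For this solution, the first inequality in~\eqref{eq_major} is tight because $d^+$ is non-increasing. The second is tight because $z-\delta k$ attains its maximum over $\Pi^{00}_{\{1,\ldots,N\}}$ at the point of a pattern. Thus, the positive entries of $d^+$ are exactly the elements of $\cH^+(x)$.
\end{proof}

Cui, Li, and Miao \cite{Cui} show that a separable convex quadratic function can be minimized exactly over $\{z\ge0\mid Az=b\}$ by a number of arithmetic operations that is polynomial in the encoding length of $A$ alone, with intermediate numbers of polynomial size. This has the following consequence.

\begin{corollary}
\label{cor_strong}
If all $f_e$ and $\phi_v^\pm$ are polynomials of degree at most two with rational coefficients, then the continuous version of NET-RF can be solved exactly in strongly polynomial time.
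\end{corollary}
\begin{proof}
By Theorem~\ref{thm_form}, the problem is a separable convex quadratic program of size $O(m\log^2m)$ whose constraint matrix has entries in $\{-1,0,1\}$. All variables with a quadratic cost are bounded from below. Shifting these variables, splitting the free ones, and adding slack variables gives the required form.
\end{proof}

\section{Conclusions}
\label{sec_concl}

We showed that resource allocation with nested constraints remains solvable in almost-linear time when the exact rainflow cost is added to a convex separable objective. The same holds for the joint scheduling of many batteries in a flow network. Moreover, the rainflow cost has an exact linear formulation of almost-linear size, so that discretizing the cycle depth is not needed to obtain a compact model.

Our results are theoretical, and we have not carried out a computational study. The flow algorithm of \cite{Brand} is not designed for practical use, but Algorithm~\ref{alg_main} works with any minimum-cost flow code and otherwise needs only elementary data structures. It would be useful to measure how many iterations it takes on real load profiles.

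Several questions remain open. For a single battery, there may be a direct combinatorial algorithm without the factor $n^{o(1)}$. For several coupled batteries, Theorem~\ref{thm_main} assumes constant capacities and couplings that a flow network can express. Time-varying capacities and the three-phase objective of \cite{SGH} can be modeled by means of Theorem~\ref{thm_form}, but we do not know an almost-linear time algorithm for them.

\appendix

\section{Proofs of Lemmas~\ref{lem_var} and~\ref{lem_greedy}}

\subsection{Proof of Lemma~\ref{lem_var}}
\label{app_var}

\begin{proof}
The counting procedure is symmetric under a change of sign, so it suffices to treat $\cH^+(x)$. We follow $V_\delta$ through the three steps of Section~\ref{sec_problem}. We use the following observation about a group of consecutive positions of $\xi$. If the group contains a one, then setting all of it to one does not increase $\rho(\xi)$. If it contains a zero, then setting all of it to zero does not increase $\rho(\xi)$.

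\emph{Step 1.} If two adjacent entries are both nonnegative or both nonpositive, then by the observation some maximizer is constant on them. Replacing them by their sum thus preserves $V_\delta$. This covers Step~1, apart from the trivial case $x=0$.

\emph{Step 2.} We show that each reduction lowers $V_\delta$ by exactly $(d-\delta)_+$. The value after the reduction is the maximum over those $\xi$ that read $000$ or $111$ on the three legs.

Suppose that the legs are $(p,-d,q)$ with $p,q\ge d$. By the observation, every choice other than $000$, $101$, and $111$ can be replaced by $111$ without loss. The choice $101$ is worth exactly $d-\delta$ more than $111$. This proves the claim if $d\le\delta$. If $d>\delta$, then $111$ is at least as good as $000$, since it gains $p-d+q\ge d$ and adds at most one run. The maximum is then attained with $101$ before the reduction and with $111$ after it, and the claim follows.

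Suppose that the legs are $(-p,d,-q)$. Now every choice other than $000$, $010$, and $111$ can be replaced by $000$ without loss, and $010$ is worth exactly $d-\delta$ more than $000$. If $d>\delta$, then $000$ is at least as good as $111$. The claim follows as before.

\emph{Step 3.} Let $z_1,\ldots,z_r$ be the remaining legs. We show by induction on $r$ that $V_\delta(z)=\sum_j(z_j-\delta)_+$, which is clear for $r\le1$. For $r\ge2$, a leg of smallest absolute value is the first or the last one, since Step~2 does not apply. By symmetry, let it be $z_1$. If $z_1<0$, we may take $\xi_1=0$. If $z_1>0$, then $z_1+z_2\le0$, so the choices $11$ and $01$ on the first two legs can be replaced by $00$. Thus, we may take $\xi_2=0$, both for $z$ and for $(z_2,\ldots,z_r)$. In either case,
\[
V_\delta(z)=(z_1-\delta)_++V_\delta(z_2,\ldots,z_r).
\]
Step~2 does not apply to $(z_2,\ldots,z_r)$ either, which completes the induction.
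\end{proof}

\subsection{Proof of Lemma~\ref{lem_greedy}}
\label{app_greedy}

\begin{proof}
By~\eqref{eq_sums} and Lemma~\ref{lem_lower}, it suffices to show that $T_\delta^\pm(h)\le V_\delta(\pm x)$ for each $\delta\in\{0,\ldots,D-1\}$. We treat $T^+_\delta$. The argument does not use the starting state of the backward pass, so the other case follows by exchanging full and empty.

Let $\sigma_t:=\sum_{k\le\delta}h^k_t$ and $z_t:=s_t-\sigma_t$, and let $z'_t$ be the quantity corresponding to $z_t$ in the backward pass. In both passes, a step that increases $z$ (or $z'$) ends with the first $\delta$ layers full, and a step that decreases it ends with these layers empty. All layers that change in a slot change in the same direction, so $T^+_\delta(h)=\sum_{i\in\cN}(z_i-z_{i-1})_+$.

List the slots in which $z$ changes, and consider a maximal group of increases that are consecutive in this list. Let $i$ be its first slot and $b$ its last slot, so that $\sigma_b=\delta$. We claim that there is a time $a<i$ with $\sigma_a=0$ and $z_a=\dots=z_{i-1}$.

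If the group is preceded by a decrease, we take the last slot before $i$ with a decrease. Otherwise, $z_0=\dots=z_{i-1}$, and
\[
z'_i\ge s_i-\delta=z_i>z_0=z'_0.
\]
Let $a<i$ be the largest time with $z'_a\le z_0$. The backward step from $a+1$ to $a$ decreases $z'$, so it ends with the first $\delta$ layers empty. Hence $s_a=z'_a\le z_0=z_a\le s_a$, which gives $\sigma_a=0$. This proves the claim.

The total increase of $z$ within the group is therefore $z_b-z_a=s_b-s_a-\delta$. The sets $\{a+1,\ldots,b\}$ of different groups are separated by slots in which $z$ decreases, so they are the runs of a vector $\xi\in\{0,1\}^n$. It follows that $T^+_\delta(h)=\xi^\top x-\delta\rho(\xi)\le V_\delta(x)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Adil}
D.~Adil, R.~Kyng, R.~Peng, and S.~Sachdeva.
Iterative refinement for $\ell_p$-norm regression.
In \emph{Proceedings of SODA}, 2019.

\bibitem{Amzallag}
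C.~Amzallag, J.~P. Gerey, J.~L. Robert, and J.~Bahuaud.
Standardization of the rainflow counting method for fatigue analysis.
\emph{International Journal of Fatigue}, 16(4):287--293, 1994.

\bibitem{Bansal}
R.~K. Bansal, P.~You, D.~F. Gayme, and E.~Mallada.
Storage degradation aware economic dispatch.
arXiv:2010.00683, 2020.

\bibitem{Batcher}
K.~E. Batcher.
Sorting networks and their applications.
In \emph{Proceedings of the AFIPS Spring Joint Computer Conference}, pages 307--314, 1968.

\bibitem{Brand}
J.~van~den Brand, L.~Chen, R.~Kyng, Y.~P. Liu, R.~Peng, M.~Probst~Gutenberg, S.~Sachdeva, and A.~Sidford.
A deterministic almost-linear time algorithm for minimum-cost flow.
In \emph{Proceedings of FOCS}, 2023.

\bibitem{Brokate}
M.~Brokate, K.~Dre{\ss}ler, and P.~Krej\v{c}\'{\i}.
Rainflow counting and energy dissipation for hysteresis models in elastoplasticity.
\emph{European Journal of Mechanics A/Solids}, 15(4):705--737, 1996.

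\bibitem{Cui}
B.~Cui, H.~Li, and X.~Miao.
Extending Tardos's theorem to separable convex quadratic programming.
arXiv:2610.07465, 2026.

\bibitem{Girard}
R.~Girard.
Exact value functions and sensitivities for energy storage by fast Legendre transforms.
arXiv:2610.31213, 2026.

\bibitem{Goemans}
M.~X. Goemans.
Smallest compact formulation for the permutahedron.
\emph{Mathematical Programming}, 153(1):5--11, 2015.

\bibitem{Jiang}
H.~Jiang, Y.~T. Lee, Z.~Song, and S.~C.-W. Wong.
An improved cutting plane method for convex optimization, convex-concave games, and its applications.
In \emph{Proceedings of STOC}, 2020.

\bibitem{Lochowski}
R.~M. {\L}ochowski.
On a generalisation of the Hahn--Jordan decomposition for real c\`adl\`ag functions.
\emph{Colloquium Mathematicum}, 132:121--138, 2013.

\bibitem{Ravajiri}
E.~Safarzadeh~Ravajiri, J.~Drgona, M.~Mehrtash, and B.~F. Hobbs.
End-to-end battery dispatch with exact rainflow degradation via mixed-integer differentiable predictive control.
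arXiv:2609.12968, 2026.

\bibitem{SGH}
M.~H.~H. Schoot~Uiterkamp, M.~E.~T. Gerards, and J.~L. Hurink.
Quadratic nonseparable resource allocation problems with generalized bound constraints.
arXiv:2007.06280, 2020.

\bibitem{SHG}
M.~H.~H. Schoot~Uiterkamp, J.~L. Hurink, and M.~E.~T. Gerards.
A fast algorithm for quadratic resource allocation problems with nested constraints.
arXiv:2009.03880, 2020.

\bibitem{ShiTAC}
Y.~Shi, B.~Xu, Y.~Tan, D.~Kirschen, and B.~Zhang.
Optimal battery control under cycle aging mechanisms in pay for performance settings.
arXiv:1709.05715, 2017.

\bibitem{Shi}
Y.~Shi, B.~Xu, Y.~Tan, and B.~Zhang.
A convex cycle-based degradation model for battery energy storage planning and operation.
arXiv:1703.07968, 2017.

\bibitem{Vidal}
T.~Vidal, D.~Gribel, and P.~Jaillet.
Separable convex optimization with nested lower and upper constraints.
arXiv:1703.01484, 2017.

\bibitem{Xu}
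B.~Xu, J.~Zhao, T.~Zheng, E.~Litvinov, and D.~S. Kirschen.
Factoring the cycle aging cost of batteries participating in electricity markets.
arXiv:1707.04567, 2017.

\end{thebibliography}

\end{document}
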